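\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ul}{\underline{l}}
\newcommand{\um}{\underline{m}}

\title{Stable and unstable high order sparse grid interpolators\\ in Semi-Lagrangian schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic and cubic hierarchical bases have been proposed to accelerate sparse grid Semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations. We show that, on regular sparse grids, they already fail for periodic linear diffusions with constant coefficients. Take $K_n$ time steps at level $n$, with $K_n/n\to\infty$ and $K_n\le 2^{(1-\epsilon)n}$. In every dimension $d\ge2$ and for almost every volatility matrix, both schemes diverge for generic $C^\infty$ data. Truncation does not restore convergence in examples with one direction free of noise. In contrast, the scheme built on a compactly supported interpolating refinable function has spectral radius one, in all dimensions and for all constant coefficients, if and only if that function has a nonnegative Fourier transform. For constant coefficients, this leads to error estimates for the hat basis and for Deslauriers-Dubuc bases of any odd degree.
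\end{abstract}

\section{Introduction}

The value function of a finite horizon stochastic control problem solves, after time reversal, an equation of the form
\begin{equation}\label{hjb}
\partial_t v-\inf_{a\in A}\Big(\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a\Big)=0,\qquad v(0,\cdot)=g .
\end{equation}
A Semi-Lagrangian scheme alternates a short random displacement with an interpolation. Its convergence is well understood when the interpolator is monotone \cite{CF,DJ}. In higher dimension one would like to interpolate on a sparse grid \cite{BG}, and monotonicity is then lost. This approach was tested on first order equations in \cite{BGGK,GK}, and on kinetic equations in \cite{KS}.

Warin \cite{W} applied it to \eqref{hjb} with linear, quadratic and cubic hierarchical bases. His error estimates assume that the surpluses left out by the adaptive grid are small. In the quadratic and cubic cases they also require the interpolant to be truncated. His experiments, reported without truncation on both regular and adaptive grids, generally favor these two bases. One may therefore hope that the high order schemes converge with no assumption on the computed solution, at least for smooth solutions of the simplest equations. We prove that they do not, and we identify high order bases for which they do.

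For constant coefficients on full uniform grids, stability is classical. Besse and Mehrenberger \cite{BM} treat several families of high order interpolators. Ferretti \cite{F}, and Ferretti and Mehrenberger \cite{FM}, derive stability from the positivity of the Fourier transform of the cardinal function. Finite element interpolation in one dimension is analyzed in \cite{FP}. These arguments rely on the translation invariance of the mesh, which a sparse grid lacks. On sparse grids, instabilities of a related combination technique have been observed numerically in nonlinear kinetic simulations \cite{PRPK}. Huang \cite{H} recently found the exact stability condition of the piecewise constant discontinuous Galerkin scheme for constant transport, in which the projection is $L^2$ orthogonal. For sparse grid interpolation, we know of no earlier result that separates stable from unstable bases.

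We work on the torus, with constant coefficients and regular sparse grids. Sections \ref{sec:model} and \ref{sec:interp} describe the scheme. In Section \ref{sec:prop} we show that a fine sparse grid contains many rescaled copies of a coarse one. For self-similar bases, one suitable unstable example thus makes almost every diffusion unstable. In Section \ref{sec:div} we construct unstable examples for the quadratic and cubic bases. We deduce that both schemes diverge for almost every volatility matrix, in the range of time steps of Assumption \ref{ass} (Theorem \ref{thm:div}). The truncated schemes also fail for a class of degenerate diffusions (Theorem \ref{thm:trunc}). In Section \ref{sec:stab} we characterize the refinable bases that are spectrally stable in every dimension (Theorem \ref{thm:crit}), and we prove an error estimate for local bases of any odd degree (Theorem \ref{thm:rate}). We end with an explicit example of moderate size.

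\section{Model problem and Semi-Lagrangian scheme}\label{sec:model}

Let $\T=\R/\Z$, $b\in\R^d$ and $\sigma\in\R^{d\times q}$. We consider the following special case of \eqref{hjb}:
\begin{equation}\label{pde}
\partial_tv=\tfrac12\operatorname{tr}(\sigma\sigma^TD^2v)+b\cdot Dv\quad\text{in }(0,1]\times\T^d,\qquad v(0,\cdot)=g\in C^\infty(\T^d).
\end{equation}
With $K$ steps of size $h=1/K$, one step of the Camilli-Falcone scheme \cite{CF} is
\begin{equation}\label{step}
Mf(x)=\frac1{2q}\sum_{i=1}^q\big(f(x+hb+s_i)+f(x+hb-s_i)\big),\qquad s=\sqrt{qh}\,\sigma,
\end{equation}
where $s_i$ is the $i$-th column of $s$. When $b=0$, the operator $M$ depends only on the \emph{displacement} $s\in\T^{d\times q}$. Since $M$ is a contraction in the uniform norm, Taylor's formula gives
\begin{equation}\label{timeerr}
\max_{0\le k\le K}\|M^kg-v(kh,\cdot)\|_\infty\le Ch,
\end{equation}
with $C$ depending on $g$, $b$ and $\sigma$.

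\section{Sparse grid interpolators}\label{sec:interp}

Let $G_l=2^{-l}\Z/\Z$. For $l\ge1$, let $I_l$ be a linear interpolator on $\T$ with nodes $G_l$, such that $I_l1=1$ and $I_lI_{l'}=I_{\min(l,l')}$. Set $\Delta_1=I_1$ and $\Delta_l=I_l-I_{l-1}$ for $l\ge2$. The sparse grid interpolator of level $n$ is
\[
\Pi_n=\sum_{|\ul|_1\le n+d-1}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}.
\]
It is a projection, and it interpolates on the union of the grids $G_{l_1}\times\dots\times G_{l_d}$ with $|\ul|_1=n+d-1$. We call the family $(I_l)$ \emph{self-similar} if
\begin{equation}\label{ss}
I_{l+m}[f(2^m\cdot)]=(I_lf)(2^m\cdot),\qquad l\ge1,\ m\ge0 .
\end{equation}

\subsection{Quadratic and cubic cases}

On each dyadic interval of length $2^{1-l}$, the \emph{quadratic} interpolant $I_lf$ is the parabola that agrees with $f$ at the two ends and at the midpoint. For $l\ge2$, the \emph{cubic} interpolant agrees with $f$ at these three points and at the remaining end of the parent dyadic interval. For $l=1$ it is the quadratic interpolant.

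These are the interpolators of Bungartz (see \cite{BG}) used in \cite[Section 3.2]{W}, in the version with boundary points, applied to periodic functions. The quadratic family is self-similar. The cubic family satisfies \eqref{ss} for $l\ge2$.

\subsection{Refinable case}

Let $\phi:\R\to\R$ be continuous and compactly supported, with
\begin{equation}\label{refin}
\phi(j)=\delta_{j0}\quad(j\in\Z),\qquad \sum_{j\in\Z}\phi(x-j)=1,\qquad \phi(x)=\sum_{j\in\Z}\phi(j/2)\,\phi(2x-j).
\end{equation}
Then $I_lf(x)=\sum_{j\in\Z}f(2^{-l}j)\phi(2^lx-j)$ is a self-similar family. This formula also defines $I_0f=f(0)$. We write
\[
\hat\phi(\xi)=\int_\R\phi(x)e^{-2\pi i\xi x}\,dx,\qquad \theta(\xi)=\frac12\sum_{j\in\Z}\phi(j/2)e^{-2\pi ij\xi}.
\]
It follows from \eqref{refin} that
\begin{equation}\label{mask}
\hat\phi(2\xi)=\theta(\xi)\hat\phi(\xi),\qquad \hat\phi(\xi)=\prod_{j\ge1}\theta(2^{-j}\xi),\qquad \theta(0)=1,\qquad\theta(\xi)+\theta(\xi+\tfrac12)=1 .
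\end{equation}
The Deslauriers-Dubuc function \cite{DD} of odd degree $p=2N-1$ is the autocorrelation of a Daubechies scaling function \cite{D,SB}. It satisfies \eqref{refin}, with
\begin{equation}\label{dd}
\theta(\xi)=\cos^{2N}(\pi\xi)\sum_{j=0}^{N-1}\binom{N-1+j}{j}\sin^{2j}(\pi\xi).
\end{equation}
For $p=1$ it is the hat function.

\subsection{Truncated interpolator}

Given $x$, collect the vertices of the cells containing $x$ in all the grids $G_{l_1}\times\dots\times G_{l_d}$ with $|\ul|_1=n+d-1$. Let $\underline f(x)$ and $\overline f(x)$ be the least and greatest values of $f$ at these vertices. The periodic form of the truncation of \cite[Section 4]{W} is
\[
\Pi_n^cf(x)=\max\big(\underline f(x),\min(\Pi_nf(x),\overline f(x))\big).
\]
It agrees with $f$ at the nodes of the sparse grid.

\section{Discretized scheme and propagation of instabilities}\label{sec:prop}

The fully discrete scheme is
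\begin{equation}\label{scheme}
u_n^0=\Pi_ng,\qquad u_n^{k+1}=T_nu_n^k,\qquad T_n=\Pi_nM .
\end{equation}
The \emph{truncated scheme} uses $\Pi_n^c$ in place of $\Pi_n$. We let $T_n$ act on complex continuous functions and denote its spectral radius by $\rho(T_n)$. Always $\rho(T_n)\ge1$, since $T_n1=1$.

An operator of finite rank has a minimal polynomial. Hence any eigenvalue of the operator that it induces on a quotient is also one of its own eigenvalues. We will use this fact together with two ways of lowering the dimension.

First, on functions of $x_1,\dots,x_{d'}$ alone, $T_n$ is the $d'$-dimensional operator of level $n$ built from the first $d'$ rows of $b$ and $s$. Second, let $\Lambda$ be a linear combination of the functionals $f\mapsto\Delta_lf(z)$, for a fixed $l\le n$. Then $\Lambda\Delta_{l'}=\delta_{ll'}\Lambda$. If $\Lambda$ acts on the last variable, and primes denote operators in the other variables, we get
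\begin{equation}\label{slice}
\Lambda\Pi_n=\Pi'_{n-l+1}\Lambda .
\end{equation}

In the rest of this section $b=0$. Let $\Nc$ be the span of the continuous functions that are independent of at least one variable. It is invariant under $T_n$. A nonzero eigenvalue of $T_n$ on $C(\T^d)/\Nc$ will be called a \emph{mixed eigenvalue}.

\begin{lemma}\label{lem:zoom}
Suppose that $(I_l)$ is self-similar, and let $\um\in\Z_{\ge0}^d$. Every mixed eigenvalue at level $r$ for the displacement $\operatorname{diag}(2^{m_1},\dots,2^{m_d})\,s$ is a mixed eigenvalue at level $r+|\um|_1$ for the displacement $s$.
\end{lemma}

\begin{proof}
Set $Z_mf=f(2^m\cdot)$ and $Z=Z_{m_1}\otimes\dots\otimes Z_{m_d}$. If $M$ corresponds to $s$ and $\tilde M$ to the rescaled displacement, then $MZ=Z\tilde M$.

For $l\le m$ the function $I_lZ_mf$ is the constant $f(0)$, so $\Delta_lZ_mf$ is constant. By \eqref{ss}, the function $\Delta_{m+l}Z_mf-Z_m\Delta_lf$ is constant for $l=1$ and zero for $l\ge2$. Therefore $\Pi_{r+|\um|_1}Zf-Z\Pi_rf\in\Nc$, and $Z$ intertwines the two schemes modulo $\Nc$.

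Finally, $\Nc$ is the kernel of the $d$-fold tensor power of $f\mapsto f-f(0)$. This operator commutes with the injective map $Z$. So $Z$ induces an injective map on $C(\T^d)/\Nc$.
\end{proof}

When $d\ge2$ there are many choices of $\um$ for a given final level, and they read different binary digits of $s$.

\begin{proposition}\label{prop:ae}
Let $d\ge2$ and let $(I_l)$ be self-similar. Suppose that, for some level $r$ and some displacement in $\T^{d\times q}$, there is a mixed eigenvalue of modulus greater than $\lambda_0>1$. Let $0<\epsilon<1$, and take $K_n\le2^{2(1-\epsilon)n/d}$ steps at each large level $n$. Then, for almost every $\sigma\in\R^{d\times q}$, we have $\rho(T_n)>\lambda_0$ for all sufficiently large $n$.
\end{proposition}

\begin{proof}
The mixed eigenvalues at level $r$ are the nonzero eigenvalues of a finite matrix that depends continuously on the displacement. The hypothesis therefore holds on a dyadic cube $U\subset\T^{d\times q}$, of side $2^{-L}$ with $L\ge1$.

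Let $\sigma$ be uniformly distributed in a unit cube of $\R^{d\times q}$, and let $s=\sqrt{q/K_n}\,\sigma$. For large $n$, put
\[
m_0=\lceil(1-\epsilon)n/d\rceil,\qquad N=n-r-dm_0\ge\epsilon n-r-d,\qquad J=\Big\lfloor\frac N{(d-1)L}\Big\rfloor .
\]
Since $2^{m_0}\sqrt{q/K_n}\ge1$, the matrix $y=2^{m_0}s \bmod 1$ has a density bounded by $2^{dq}$. For $0\le j\le J$, the multi-index
\[
\um=\big(m_0+jL,\ \dots,\ m_0+jL,\ m_0+N-(d-1)jL\big)
\]
satisfies $r+|\um|_1=n$. By Lemma \ref{lem:zoom}, we have $\rho(T_n)>\lambda_0$ on the event $\operatorname{diag}(2^{m_1},\dots,2^{m_d})\,s\in U$.

This event prescribes a block of $L$ binary digits in each entry of $y$, and different values of $j$ give disjoint blocks. If $y$ were uniform, these events would be independent, each of probability $2^{-Ldq}$. Hence
\[
\mathbb P\big(\rho(T_n)\le\lambda_0\big)\le2^{dq}\,(1-2^{-Ldq})^{J+1}.
\]
The right side is summable in $n$, and the Borel-Cantelli lemma concludes the proof.
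\end{proof}

The cubic family is not self-similar, and we also want to treat orthogonal matrices $\sigma$. In these two cases we use a weaker, standard statement.

\begin{lemma}\label{lem:io}
Let $\varpi$ be a finite measure on $\R^N$ under which every nonzero linear form has an absolutely continuous distribution. Let $U\subset\T^N$ be open and nonempty, and let $a_n\to\infty$. For $\varpi$-almost every $y$, we have $a_ny \bmod 1\in U$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Suppose that a set $B$ with $\varpi(B)>0$ satisfies $a_ny \bmod 1\notin U$ for all $y\in B$ and $n\ge n_0$. Consider the image of $\varpi|_B/\varpi(B)$ under $y\mapsto a_ny \bmod 1$. By the Riemann-Lebesgue lemma, its Fourier coefficients at nonzero frequencies tend to zero. It thus converges weakly to Lebesgue measure while giving no mass to $U$, which is impossible.
\end{proof}

\section{Divergence of the quadratic and cubic schemes}\label{sec:div}

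Throughout this section $b=0$.

\subsection{Quadratic case}

\begin{lemma}\label{lem:quad}
Let $d=2$, and let every column of $s$ be $(1/8,1/8)^T$. For the quadratic interpolator, $T_3$ has the mixed eigenvalue
\[
\lambda_*=\frac{13+\sqrt{393}}{32}=1.0257\ldots
\]
\end{lemma}

\begin{proof}
For $f\in C(\T)$ set $f^\sharp(j)=\frac12\big(f(j/8)-f(j/8+1/2)\big)$. This map annihilates constants. It is onto the space $\mathcal E$ of sequences with $w(j+4)=-w(j)$. We describe such sequences by their values at $j=0,1,2,3$, and use the basis
\[
\tau=(1,\tfrac12,0,-\tfrac12),\qquad\beta=(0,\tfrac34,1,\tfrac34),\qquad\gamma=(0,1,0,-1),\qquad\delta=(0,1,0,1).
\]
Let $w=f^\sharp$. The function $I_1f(x)-I_1f(x+1/2)$ is affine on $[0,1/2]$, and $I_2$ commutes with translation by $1/2$. Hence
\[
(I_1f)^\sharp=w(0)\tau,\qquad(I_2f)^\sharp=w(0)\tau+w(2)\beta,\qquad(I_3f)^\sharp=w .
\]
So $\tau$ has level $1$, $\beta$ has level $2$, and $\gamma,\delta$ have level $3$. On $\mathcal E\otimes\mathcal E$, the operator induced by $\Pi_3$ keeps the products of basis vectors with $l_1+l_2\le4$ and annihilates the others. The products kept are $\beta\otimes\beta$ and those with a factor $\tau$.

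Put $E_\pm w(j)=\frac12(w(j+1)\pm w(j-1))$. The operator induced by $M$ is $E_+\otimes E_++E_-\otimes E_-$, and
\begin{align*}
E_+\tau&=\tfrac12\tau+\tfrac14\gamma, & E_+\beta&=\tfrac34\beta-\tfrac1{16}\delta, & E_+\gamma&=\tau-\tfrac12\gamma,\\
E_-\tau&=-\tfrac12\beta-\tfrac18\delta, & E_-\beta&=\tfrac34\tau+\tfrac18\gamma, & E_-\gamma&=-\beta+\tfrac34\delta .
\end{align*}
Let $V=\tau\otimes\tau+\beta\otimes\beta$ and $W=\tau\otimes\gamma+\gamma\otimes\tau$. The operator induced by $T_3$ maps
\[
\tau\otimes\tau\mapsto\tfrac14V+\tfrac18W,\qquad
\beta\otimes\beta\mapsto\tfrac9{16}V+\tfrac3{32}W,\qquad
\tau\otimes\gamma\mapsto\tfrac12V+\tfrac14(\gamma\otimes\tau-\tau\otimes\gamma).
\]
Thus $V\mapsto\frac{13}{16}V+\frac7{32}W$ and, by symmetry, $W\mapsto V$. The larger root of $\lambda^2-\frac{13}{16}\lambda-\frac7{32}$ is $\lambda_*$. It is a mixed eigenvalue because $\mathcal E\otimes\mathcal E$ is a quotient of $C(\T^2)/\Nc$.
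\end{proof}

\subsection{Cubic case}

\begin{lemma}\label{lem:cub}
Let $d=q=1$. There are a level $J\ge2$ and a displacement $s_*\in\T$ for which the cubic operator $T_J$ has an eigenvalue with real part greater than $1$.
\end{lemma}

\begin{proof}
We rescale so that the nodes are the integers. The interpolator, denoted by $P$, then commutes with translation by $4$. It uses the nodes $0,1,2,4$ on $[0,2]$ and the nodes $0,2,3,4$ on $[2,4]$. The Lagrange weights on $0,1,2,4$ are
\[
\tfrac1{64}(21,56,-14,1)\ \text{ at }x=\tfrac12,\qquad \tfrac1{64}(-5,40,30,-1)\ \text{ at }x=\tfrac32 .
\]
Those at $7/2$ and $5/2$ follow by reflection. For $4$-periodic sequences $w$, define
\[
(A(\xi)w)(j)=\frac12\sum_\pm e^{-i\xi(j\pm1/2)}\,P[e^{i\xi\cdot}w](j\pm\tfrac12).
\]
This is a $4\times4$ matrix that depends analytically on $\xi$, and
\[
A(0)=\frac1{32}\begin{pmatrix}11&14&-7&14\\4&24&4&0\\-3&10&15&10\\4&0&4&24\end{pmatrix}.
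\]
The vectors $\mathbf 1$, $(0,1,0,-1)$ and $(1,0,-1,0)$ have the eigenvalues $1$, $3/4$ and $9/16$. The trace shows that the last eigenvalue is $0$. So $1$ is simple, with left eigenvector $\mu=\frac18(1,3,1,3)$.

The operator $P$ reproduces cubics, and $P[(\cdot-x)^4](x)=-x(x-1)(x-2)(x-4)$ for $x\in[0,2]$. This quantity equals $21/16$ at $x=1/2$ and $-15/16$ at $x=3/2$. Therefore
\[
A(\xi)\mathbf 1=\mathbf 1+\frac{\xi^4}{24}\cdot\frac1{16}(21,3,-15,3)^T+O(\xi^5).
\]
Let $\lambda(\xi)$ and $\mu(\xi)$ be the analytic continuations of the simple eigenvalue and of its left eigenvector. Then
\[
\lambda(\xi)-1=\frac{\mu(\xi)\,(A(\xi)\mathbf 1-\mathbf 1)}{\mu(\xi)\,\mathbf 1}=\frac{\xi^4}{128}+O(\xi^5).
\]

Take $t=4L+\frac12$ and $\xi_0=2\pi/t$, with the integer $L$ so large that $\operatorname{Re}\lambda(\xi_0)>1$. The map $u\mapsto\frac12(Pu(\cdot+t)+Pu(\cdot-t))$ preserves the sequences $u=e^{i\xi\cdot}w$. Its action on $w$ is given by the formula for $A(\xi)$, with an extra factor $e^{\pm i\xi t}$ in each term. This matrix is continuous in $\xi$ and equals $A(\xi_0)$ at $\xi_0$.

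It therefore has an eigenvalue with real part greater than $1$ at some $\xi\in2\pi2^{-J}\Z$ with $J\ge2$. The corresponding sequence $u$ is $2^J$-periodic, and we take $s_*=2^{-J}t$.
\end{proof}

\subsection{Divergence for almost every diffusion}

\begin{assumption}\label{ass}
The number $K_n$ of time steps at level $n$ satisfies $K_n/n\to\infty$, and there is $\epsilon\in(0,1)$ such that $K_n\le2^{(1-\epsilon)n}$ for large $n$.
\end{assumption}

Under this assumption the terms $h^{1/4}$ and $2^{-n}/h$ in the estimates of \cite{W} both tend to zero.

\begin{theorem}\label{thm:div}
Fix a sequence $(K_n)$ satisfying Assumption \ref{ass}, and let $b=0$ and $q\ge1$.
\begin{enumerate}
\item[(i)] For the quadratic interpolator, $d\ge2$ and almost every $\sigma\in\R^{d\times q}$, we have $\rho(T_n)>1.025$ for all sufficiently large $n$.
\item[(ii)] There is an absolute constant $\lambda_0>1$ such that, for the cubic interpolator, $d\ge1$ and almost every $\sigma\in\R^{d\times q}$, we have $\rho(T_n)>\lambda_0$ for infinitely many $n$.
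\item[(iii)] If $d=q\ge3$, each of these two bounds holds for infinitely many $n$, for Haar-almost every orthogonal matrix $\sigma$. In this case \eqref{pde} is the heat equation.
\end{enumerate}
In each case, for every $g$ in a residual subset of $C^\infty(\T^d;\R)$, which may depend on $\sigma$, the scheme \eqref{scheme} satisfies
\[
\limsup_{n\to\infty}\|u_n^{K_n}-v(1,\cdot)\|_\infty=\infty .
\]
\end{theorem}

\begin{proof}
For (i), restrict $T_n$ to functions of $(x_1,x_2)$. Then apply Lemma \ref{lem:quad} and Proposition \ref{prop:ae} in dimension $2$.

For (ii), restrict $T_n$ to functions of $x_1$. Choose $\lambda_0>1$ below the modulus of the eigenvalue in Lemma \ref{lem:cub}. Then $\rho(T_J)>\lambda_0$ for displacements in a neighborhood $U$ of $(s_*,\dots,s_*)\in\T^q$. Since \eqref{ss} holds for $l=J$, the functions $f(2^{n-J}x_1)$ show that $\rho(T_n)>\lambda_0$ whenever the first row of $2^{n-J}s$ lies in $U$. We apply Lemma \ref{lem:io} to Lebesgue measure on unit cubes, with $a_n=2^{n-J}\sqrt{q/K_n}$.

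For (iii), recall that each connected component of $O(d)$ spans $\R^{d\times d}$ when $d\ge3$, and has mean zero. A nonzero linear form is thus a nonconstant analytic function on each component. Its gradient vanishes only on a null set, so its distribution is absolutely continuous. Lemma \ref{lem:io} therefore applies to Haar measure, and the cubic case follows as in (ii). In the quadratic case we take $n$ odd, $m_1=m_2=(n-3)/2$ in Lemma \ref{lem:zoom}, and $a_n=2^{(n-3)/2}\sqrt{q/K_n}\to\infty$. The set $U$ consists of the matrices whose first two rows have all their entries close to $1/8$.

It remains to prove divergence. Suppose that $T_n^{K_n}\Pi_ng$ is bounded in $C(\T^d)$ for every $g$ in a nonmeager set. The Banach-Steinhaus theorem gives $C$ and $r$ such that
\[
\|T_n^{K_n}\Pi_ng\|_\infty\le C\|g\|_{C^r}
\]
for all $n$ and all smooth $g$, real or complex. Let $w$ be an eigenfunction of $T_n$ for an eigenvalue of modulus $\rho(T_n)$. It lies in the range of $\Pi_n$, and we normalize it so that its largest nodal value has modulus $1$.

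All nodes belong to $G_n^d$. A sum of disjoint bumps thus gives a smooth $g$ with $\Pi_ng=w$ and $\|g\|_{C^r}\le C'2^{rn}$. Hence $\rho(T_n)^{K_n}\le CC'2^{rn}$ for all $n$. Since $K_n/n\to\infty$, this contradicts the spectral bounds. The exact solution is bounded, and the result follows.
\end{proof}

\begin{remark}
The cubic scheme also diverges for $\sigma=c\,\Id$, for almost every $c$. Indeed, on functions of $x_1$, an eigenvalue $\lambda$ as in Lemma \ref{lem:cub} becomes $1+(\lambda-1)/d$. Its real part still exceeds $1$, so the proof of (ii) applies. We leave the quadratic scheme with $\sigma=c\,\Id$ undecided.
\end{remark}

\subsection{Effect of the truncation}

The truncated scheme stays within the range of $g$, so it cannot blow up. It can still fail to converge.

\begin{theorem}\label{thm:trunc}
Fix $(K_n)$ satisfying Assumption \ref{ass}, and let $b=0$. Consider the quadratic interpolator with $d\ge3$, or the cubic interpolator with $d\ge2$. Let the last row of $\sigma$ be zero. For almost every choice of the other rows, there is $g\in C^\infty(\T^d;\R)$ with $\|g\|_\infty\le21/20$ for which the truncated scheme satisfies
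\[
\max_{0\le k\le K_n}\|u_n^k-v(k/K_n,\cdot)\|_\infty>\frac1{20}\qquad\text{for infinitely many }n .
\]
\end{theorem}

\begin{proof}
Write $x=(x',x_d)$. The sequence $(K_{n+6})$ also satisfies Assumption \ref{ass}. By Theorem \ref{thm:div} in dimension $d-1$, there is a smooth real function $F(x')$ such that $(T'_{n-6})^{K_n}\Pi'_{n-6}F$ is unbounded. We scale it so that $\|F\|_\infty\le1/20$, and set
\[
g(x)=(1+F(x'))\cos(2\pi x_d).
\]
By the maximum principle, $|v(t,x)-\cos(2\pi x_d)|\le1/20$.

Suppose that the error is at most $1/20$ for all large $n$. Then $|u_n^k(x)-\cos(2\pi x_d)|\le1/10$ for all $k\le K_n$. On the slab $5/16\le x_d\le3/8$ this gives
\[
-0.81\le u_n^k(x)\le-0.28 .
\]
For $x$ in the slab, a grid with $l_d=2$ supplies a vertex with $x_d=1/4$ and a vertex with $x_d=1/2$. At these nodes $u_n^k$ equals the function being interpolated. The truncation interval thus contains $[-0.9,-0.1]$, and $u_n^k(x)$ lies in its interior. So the truncation is inactive on the slab, where $u_n^0=\Pi_ng$ and $u_n^{k+1}=\Pi_nMu_n^k$.

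Let $\Lambda f=\Delta_7f(41/128)$ act on the last variable. It involves only the points $j/128$ with $j\in\{40,41,42,44,48\}$, which all lie in $[5/16,3/8]$. Moreover $\Lambda M=M'\Lambda$, because the last row of $\sigma$ vanishes. By \eqref{slice},
\[
\Lambda u_n^{K_n}=\Lambda(\cos2\pi\cdot)\,\Big(1+(T'_{n-6})^{K_n}\Pi'_{n-6}F\Big).
\]
The third and fourth derivatives of $\cos2\pi z$ have no zero in $[5/16,3/8]$. The Lagrange remainder formula then gives $\Lambda(\cos2\pi\cdot)\ne0$. So the right side is unbounded while the left side is bounded, a contradiction.
\end{proof}

\begin{remark}
The estimates of \cite{W} are conditional, and Theorem \ref{thm:trunc} does not contradict them. It shows that their hypothesis on the missing surpluses cannot be replaced by smoothness of the exact solution, even with constant coefficients and no control. We make no claim about grids that are refined in response to the growing modes.
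\end{remark}

\section{Stability and convergence for refinable interpolators}\label{sec:stab}

\subsection{Stability criterion}

We use the classical fact that interpolation by translates of a positive definite kernel is an orthogonal projection in the Hilbert space of that kernel \cite{Wd}. Here refinability lets a single norm serve for all levels, up to a triangular part. We write $e_\alpha(x)=e^{2\pi i\alpha\cdot x}$.

Suppose that $\hat\phi\ge0$. For $\alpha\in\Z$, let $\nu(\alpha)$ be the least $l\ge0$ such that $\hat\phi(2^{-l}\alpha)>0$, and let $\kappa(\alpha)=\hat\phi(2^{-\nu(\alpha)}\alpha)$. For $\nu\ge0$, define the Hilbert space
\[
H_\nu=\Big\{f=\sum_{\nu(\alpha)=\nu}c_\alpha e_\alpha\ :\ \|f\|^2=\sum_{\nu(\alpha)=\nu}\frac{|c_\alpha|^2}{\kappa(\alpha)}<\infty\Big\}.
\]

\begin{lemma}\label{lem:hilb}
Suppose that $\hat\phi\ge0$. Each $H_\nu$ embeds in $C(\T)$. The range of $I_l$ lies in $H_0+\dots+H_l$. For $l\ge\nu$, the operator $I_l$ acts on $H_\nu$ as an orthogonal projection.
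\end{lemma}

\begin{proof}
Computing Fourier coefficients gives
\begin{equation}\label{alias}
I_le_r=\sum_{\alpha\equiv r \bmod 2^l}\hat\phi(2^{-l}\alpha)\,e_\alpha .
\end{equation}
These coefficients are nonnegative and $I_le_r$ is continuous. They are therefore summable, with sum $I_le_r(0)=1$. In particular $\sum_{\nu(\alpha)=\nu}\kappa(\alpha)\le2^\nu$, and the embedding follows from the Cauchy-Schwarz inequality.

For $j\le l$, \eqref{mask} gives
\[
\hat\phi(2^{-j}\alpha)=\hat\phi(2^{-l}\alpha)\prod_{i=j+1}^l\theta(2^{-i}\alpha),
\]
and the product depends only on $\alpha$ modulo $2^l$. Consequently, $\hat\phi(2^{-l}\alpha)>0$ exactly when $\nu(\alpha)\le l$. Moreover, let $S$ be the set of such $\alpha$ in a given class modulo $2^l$. On $S$, the index $\nu(\alpha)$ is constant and $\kappa(\alpha)$ is proportional to $\hat\phi(2^{-l}\alpha)$. This proves the statement on the range. It also shows that
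\[
I_l\sum_{\alpha\in S}c_\alpha e_\alpha=\frac{\sum_{\alpha\in S}c_\alpha}{\sum_{\alpha\in S}\kappa(\alpha)}\ \sum_{\alpha\in S}\kappa(\alpha)e_\alpha ,
\]
which is the orthogonal projection onto the vector $\sum_{\alpha\in S}\kappa(\alpha)e_\alpha$. When $l\ge\nu$, the frequencies of $H_\nu$ form a disjoint union of such sets $S$.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $\phi$ be continuous, compactly supported and satisfy \eqref{refin}.
\begin{enumerate}
\item[(i)] If $\hat\phi$ is real and nonnegative, then $\rho(T_n)=1$ for all $d,q,n,h$ and all constant $b,\sigma$.
\item[(ii)] Otherwise, there are $d\ge2$, $q\ge1$ and $\lambda_0>1$ with the following property. For $b=0$, any fixed sequence $K_n\le2^{n/d}$ and almost every $\sigma\in\R^{d\times q}$, we have $\rho(T_n)>\lambda_0$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the orthogonal sum of the blocks $H_{\nu_1}\otimes\dots\otimes H_{\nu_d}$ with $0\le\nu_j\le n$. It contains the range of $\Pi_n$. By Lemma \ref{lem:hilb}, the operator $I_l$ preserves $H_\nu$ when $l\ge\nu$, and maps it into spaces of smaller index when $l<\nu$. Hence $\Pi_n$ is block triangular for the order given by $\nu_1+\dots+\nu_d$.

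The diagonal blocks of the operators $I_l$ form an increasing sequence of orthogonal projections. Those of the operators $\Delta_l$ are thus projections onto mutually orthogonal subspaces, and the same is true of their tensor products. So each diagonal block of $\Pi_n$ is an orthogonal projection. The operator $M$ is a Fourier multiplier bounded by $1$, hence a contraction on each block. All diagonal blocks of $T_n$ are therefore contractions, and $\rho(T_n)=1$.

(ii) By \eqref{mask}, the function $\theta$ is not everywhere real and nonnegative. By continuity, there is $\xi=\alpha2^{-J}$, with $\alpha\in\Z$ and $J\ge2$, such that
\[
w:=1-\theta(\xi)=\theta(\xi+\tfrac12)\notin[0,\infty).
\]
In particular $\alpha\not\equiv0 \bmod 2^J$. Choose $r\ge1$ with $\operatorname{Re}(w^r)<0$, so that $|1-w^r|>1$. We take $d=r+1$, $q=2^{rJ}$ and $n=(r+1)J-r$. The columns of $s$ are the elements of the group
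\[
\big\{\big(y,\,-\alpha(y_1+\dots+y_r)\big):\ y\in G_J^r\big\}\subset\T^d .
\]

Let $e(x)=e^{2\pi i\alpha(x_1+\dots+x_r)}$ for $x\in G_J^r$. With $\Delta_{J+1}$ acting on the last variable, define
\[
\Lambda f(x)=\sum_{z\in G_J}e^{-2\pi iz}\,\Delta_{J+1}f(x,z+2^{-J-1}),\qquad
\Lc f=2^{-rJ}\sum_{x\in G_J^r}\overline{e(x)}\,\Lambda f(x).
\]
The functional $\Lc$ is nonzero and vanishes on $\Nc$. Translating the last variable of $f$ by $t\in G_J$ multiplies $\Lambda f$ by $e^{2\pi it}$. Hence, for $x\in G_J^r$,
\[
\Lambda Mf(x)=2^{-rJ}\sum_{y\in G_J^r}\overline{e(y)}\,\Lambda f(x+y)=e(x)\,\Lc f .
\]

By \eqref{slice}, $\Lambda\Pi_n=\Pi'\Lambda$, where $\Pi'$ keeps the levels with $l_1+\dots+l_r\le rJ-1$. On $G_J$, the operators $\Delta_l$ with $l>J$ vanish and the others add up to the identity. So $\Pi'=\Id-\Delta_J^{\otimes r}$ on $G_J^r$. Finally, the discrete Fourier coefficient on $G_J$ of $I_{J-1}e_\alpha$, at the frequency $\alpha$, is $\theta(\xi)$. That of $\Delta_Je_\alpha$ is thus $w$, and we obtain
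\[
\Lc T_nf=(1-w^r)\,\Lc f .
\]
So $1-w^r$ is a mixed eigenvalue. Proposition \ref{prop:ae} with $\epsilon=1/2$ gives the result.
\end{proof}

\subsection{Convergence rate for the Deslauriers-Dubuc interpolators}

\begin{theorem}\label{thm:rate}
Let $\phi$ be the Deslauriers-Dubuc function of odd degree $p\ge1$. For all $d$ and $q$, all constant $b$ and $\sigma$, and all $g\in C^\infty(\T^d)$, the scheme \eqref{scheme} satisfies
\[
\max_{0\le k\le K}\|u_n^k-v(kh,\cdot)\|_\infty\le C\Big(h+\frac{n^{(d-1)/2}\,2^{-(p+1)n/2}}{h^{1+d/2}}\Big),
\]
with $C$ independent of $n\ge1$ and of $h=1/K$.
\end{theorem}

\begin{proof}
By \eqref{mask} and \eqref{dd}, we have $\hat\phi(\xi)\ge(\sin(\pi\xi)/(\pi\xi))^{p+1}$, and $\hat\phi$ vanishes at the nonzero integers. So $H_0$ consists of the constants. For $\nu\ge1$, the frequencies of $H_\nu$ are the odd multiples of $2^{\nu-1}$, and their weights $\kappa$ add up to $1$ by \eqref{alias}. For $f\in H_\nu$ and $\alpha\in\Z$ we deduce
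\begin{equation}\label{ddfacts}
\|f\|_\infty\le\|f\|,\qquad I_lf=f(0)\ \text{ if }l<\nu,\qquad\|e_\alpha\|^2\le C(1+|\alpha|)^{p+1}.
\end{equation}

Now fix $\alpha\in\Z^d$. The space $X=\bigotimes_j(H_0+H_{\nu(\alpha_j)})$ contains $e_\alpha$ and is invariant under $M$ and $\Pi_n$. We regard it as an orthogonal sum of at most $2^d$ blocks, so that $\|f\|_\infty\le2^{d/2}\|f\|$. Until the last step, constants depend only on $d$ and $p$.

\emph{Structure of $\Pi_n$.} Let $Q$ be the block diagonal part of $\Pi_n$ on $X$. It is an orthogonal projection, as in the proof of Theorem \ref{thm:crit}. The remainder $R=\Pi_n-Q$ strictly lowers the number of nonconstant factors of a block.

On each factor of $X$, let $Q_l$ be the diagonal part of $\Delta_l$. Let $B$ be zero on $H_0$ and equal to $f\mapsto f(0)$ on the other summand, if there is one. By \eqref{ddfacts}, $\|B\|\le1$ and $\Delta_l=Q_l+\eta_lB$, where $\eta_l\in\{0,\pm1\}$ is nonzero for at most two values of $l$. Expand the tensor products in $\Pi_n$, and sum over the levels of the factors $Q_l$ first. This leaves at most $3^d$ terms, each of norm at most $1$. Thus $\|\Pi_n\|\le3^d$.

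The range of $Q_l$ lies in that of $I_l$, so $\Pi_nQ=Q$. Therefore
\begin{equation}\label{factor}
R=R(\Id-Q),\qquad\Id-\Pi_n=(\Id-\Pi_n)(\Id-Q).
\end{equation}

\emph{Stability.} Let $f^k=T_n^kf^0$ with $f^0\in X$. Let $f_i^k$ be its component on the blocks with $i$ nonconstant factors. By \eqref{factor},
\[
f_i^{k+1}=QMf_i^k+z_i^k,\qquad\|z_i^k\|\le C\sum_{i'>i}\|(\Id-Q)Mf_{i'}^k\| .
\]
Any solution of $y^{k+1}=QMy^k$ satisfies $\|y^{k+1}\|^2+\|(\Id-Q)My^k\|^2\le\|y^k\|^2$. By superposition, both
\[
\max_{k\le K}\|f_i^k\|\qquad\text{and}\qquad\Big(\sum_{k<K}\|(\Id-Q)Mf_i^k\|^2\Big)^{1/2}
\]
are at most $a_i:=\|f^0\|+\sum_{k<K}\|z_i^k\|$. The Cauchy-Schwarz inequality gives $a_i\le\|f^0\|+C\sqrt K\sum_{i'>i}a_{i'}$. Descending induction from $i=d$ yields
\begin{equation}\label{power}
\|T_n^k\|_{X\to X}\le CK^{d/2},\qquad0\le k\le K .
\end{equation}

\emph{Consistency.} In the $j$-th factor, put $w_{j,l}=\|Q_le_{\alpha_j}\|^2/\|e_{\alpha_j}\|^2$. By \eqref{alias}, we have $w_{j,1}+\dots+w_{j,l}=\hat\phi(2^{-l}\alpha_j)$, which tends to $1$ as $l\to\infty$. Since $0\le\theta\le1$, equations \eqref{mask} and \eqref{dd} give
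\[
1-\hat\phi(\xi)\le\sum_{i\ge1}\theta(2^{-i}\xi+\tfrac12)\le C|\xi|^{p+1}.
\]
Hence $w_{j,l}\le C\big((1+|\alpha_j|)2^{-l}\big)^{p+1}$. Also,
\[
\|(\Id-Q)e_\alpha\|^2=\|e_\alpha\|^2\sum_{|\ul|_1>n+d-1}\ \prod_{j=1}^dw_{j,l_j}.
\]
With \eqref{ddfacts} and \eqref{factor}, the residual $r_\alpha=e_\alpha-\Pi_ne_\alpha$ thus satisfies
\begin{equation}\label{cons}
\|r_\alpha\|\le Cn^{(d-1)/2}\,2^{-(p+1)n/2}\prod_{j=1}^d(1+|\alpha_j|)^{p+1}.
\end{equation}

\emph{Conclusion.} We have $Me_\alpha=\omega e_\alpha$ with $|\omega|\le1$. By induction on $k$,
\[
T_n^k\Pi_ne_\alpha-M^ke_\alpha=-\sum_{i=0}^k\omega^{k-i}\,T_n^ir_\alpha .
\]
By \eqref{power}, the uniform norm of this difference is at most $CK^{1+d/2}\|r_\alpha\|$. We insert \eqref{cons}, sum against the rapidly decreasing Fourier coefficients of $g$, and add \eqref{timeerr}.
\end{proof}

\begin{remark}
The error is $O(h)$ whenever $K_n\le2^{(1-\epsilon)(p+1)n/(d+4)}$. For $p\ge d+3$, this covers every sequence allowed by Assumption \ref{ass}. With $K_n=n^2$, for instance, the hat basis converges for every $\sigma$ and every smooth $g$, while Theorem \ref{thm:div} applies to the quadratic and cubic bases. We do not claim that the exponents in Theorem \ref{thm:rate} are optimal.
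\end{remark}

\section{An explicit example}

The almost everywhere statements above are asymptotic, and they give no useful bound on the first unstable level. Particular diffusions are unstable on small grids. Consider
\[
\partial_tv=\tfrac12(\partial_{x_1}+\partial_{x_2})^2v\quad\text{on }\T^3,\qquad\sigma=(1,1,0)^T,\qquad h=4^{-J},\quad J\ge3,
\]
with the untruncated quadratic interpolator. The displacement is $(2^{-J},2^{-J},0)^T$. By Lemmas \ref{lem:zoom} and \ref{lem:quad}, with $m_1=m_2=J-3$, the scheme in the first two variables has the eigenvalue $\lambda_*$ at level $2J-3$. Identity \eqref{slice} with $l=n-2J+4$ then gives
\[
\rho(T_n)\ge\frac{13+\sqrt{393}}{32}\qquad\text{for every }n\ge2J-3 .
\]
With $1024$ time steps, some perturbation is therefore amplified by more than $10^{11}$ on every regular sparse grid of level $n\ge7$. On any full grid of level at least $5$, the same displacement maps nodes to nodes, and the nodal scheme is monotone.

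\end{document}
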